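\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\tdif}{\tilde\Delta}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof That Nudging Keeps Envy Bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the same users return to an explore-and-exploit system round after round, those who come late profit from what the others have discovered. Ben-Porat, Gafni and Markovetzki state that nudging the better-off users to come early bounds the expected envy by a quantity that is linear in the number of users and independent of the horizon. We replace their excursion argument by a one-page proof with a single potential function. The statement as printed is false, so we amend two of its hypotheses, and we show by counterexample that neither amendment suffices alone. The amended theorem covers the three ranking models and the welfare-maximizing algorithms of the original paper. Its bound is smaller than the printed one for all parameter values. It is logarithmic in the number of users, as those authors conjectured, and this dependence is tight. We also correct their bounds for uniform arrival and give short proofs of the corrected versions.
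\end{abstract}

\section{Introduction}

A bandit algorithm learns by trying actions whose rewards it does not yet know. In a recommendation system each trial is paid for by one user, while the information benefits others. If the same users keep returning, these transfers can add up to large differences in total reward.

Ben-Porat, Gafni and Markovetzki~\cite{BGM} study this effect in a model where $N$ agents arrive one by one in each of $T$ rounds, and the rewards of the arms stay fixed within a round. They call the largest difference between two cumulative rewards the \emph{envy}, denoted $\env^T$. Under uniformly random arrival it typically grows like $\sqrt T$. Their central positive result, \cite[Theorem~4]{BGM}, says that this growth stops once the system can nudge richer agents toward the front:
\begin{equation}\label{eq:BGM}
\E[\env^T]\le (N-1)\Big(2+\frac{128}{15\,\delta\tdif}\Big).
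\end{equation}
Here $\delta$ is the strength of the nudge and $\tdif$ measures the advantage of arriving later. Their argument splits the envy into gaps between consecutive ranks and cuts each gap into excursions. It then dominates an excursion by an auxiliary walk to cope with changes of rank, applies the Azuma--Hoeffding inequality conditionally on the set of rounds in which the walk moves, and sums the tails.

\subsection{Our Contribution}

Our main result, Theorem~\ref{thm:main}, is the bound
\[
\E[\env^T]\le \frac{2\ln(3N^2)}{\delta\tdif}.
\]
It implies~\eqref{eq:BGM} and has the logarithmic dependence on $N$ conjectured in \cite[Section~6]{BGM}. The proof follows one potential function through one round. Its only tools are $e^x\le 1+x+x^2$ for $|x|\le1$, Jensen's inequality, and the fact that the $h$ largest entries of a list average at least as much as the whole list.

We do not prove~\eqref{eq:BGM} under the hypotheses printed in~\cite{BGM}, because under those hypotheses it is false. There are two separate reasons.
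\begin{enumerate}
\item \textit{The nudge.} A bias in the relative order of each pair is too weak: with three agents, envy can still grow linearly in $T$ (Example~\ref{ex:pairwise}). We require the same bias conditionally on exactly one agent of the pair being among the first $s$ arrivals. The original proof uses this implicitly. It costs nothing for $N=2$, or in the Mallows, Plackett--Luce and Thurstone--Mosteller models worked out in~\cite{BGM}.
\item \textit{The algorithm.} An algorithm that remembers earlier rounds can wait until envy is large and then freeze it (Example~\ref{ex:memory}). We therefore state the theorem for memory-free algorithms. Corollary~\ref{cor:memory} records what the same proof gives for algorithms with memory.
\end{enumerate}

The two bounds for uniform arrival, \cite[Theorems~1 and~2]{BGM}, also need amendments. Section~\ref{sec:uniform} gives them, with proofs of a few lines each.

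\subsection{Related Work}

The closest work is~\cite{BGM}. The model, the parameters $\delta$ and $\tdif$, and the view of envy as a walk drifting toward zero all come from that paper. We know of no other proof or correction of its theorems.

Bounding a process with negative drift through an exponential moment is a classical method; see Hajek~\cite{Hajek}. Rowe and Sudholt~\cite{RS} treat hitting times when drift is measured only over the steps in which the process moves, as it is in the definition of $\tdif$. In online fair division, Benad\`e et al.~\cite{BKPP} use a sum of exponentials of pairwise envies to choose allocations, and our potential has the same form.

The plan of our proof comes from balanced allocations. Peres, Talwar and Wieder~\cite{PTW} sort bins by load and prove a one-step drift inequality for an exponential potential, which yields a logarithmic gap at every time. Los and Sauerwald~\cite{LS} sharpen this under conditions on prefixes of the sorted bins. Their potential compares each load with the mean. We compare pairs instead, since our hypotheses relate drift to variance one pair at a time. We use none of these results as a black box.

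Finally, our condition on the nudge is related to the \emph{stochastic consistency} of Kleinberg, Sinanaj and Tardos~\cite{KST}. They condition on the positions of all other agents and ask only for a nonnegative bias. We condition on less and ask for a bias of $\delta$.

\section{Model}\label{sec:model}

We use the model of~\cite{BGM}, with agents $[N]=\{1,\dots,N\}$, $N\ge2$, and $T$ rounds.

\paragraph{Arrival order} A round has $N$ sessions, one for each agent. The permutation $\eta_t$ lists the agents of round $t$ in order of arrival, so agent $i$ occupies session $\eta_t^{-1}(i)$. It is drawn with fresh randomness from a distribution that may depend on earlier rounds.

\paragraph{Arms} In round $t$, arm $a_k$ pays the same amount $X_k^t\in[0,1]$ whenever it is pulled. The variables $X_k^t$ are mutually independent, and their laws may depend on both $k$ and $t$.

\paragraph{Algorithms} In each session the algorithm pulls an arm for the arriving agent. It is \emph{anonymous}: it sees past pulls and their rewards, but no identities. Hence, given the earlier rounds, the session rewards $r^t_{(1)},\dots,r^t_{(N)}$ are independent of $\eta_t$. We call the algorithm \emph{memory-free} if its choices in round $t$ depend only on $t$, on its observations in that round, and possibly on fresh coins. It may know the reward distributions. The session rewards of a memory-free algorithm are independent of all earlier rounds. The running example of~\cite{BGM} and all its welfare-maximizing algorithms are memory-free.

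\paragraph{Envy} Agent $i$ receives $r_i^t=r^t_{(\eta_t^{-1}(i))}$ in round $t$, and her cumulative reward is $R_i^t=\sum_{\tau\le t}r_i^\tau$. We write $\env^t_{i,j}=R_i^t-R_j^t$ and $\env^t=\max_{i,j}\env^t_{i,j}$.

\section{Nudged Arrival}\label{sec:nudge}

Subsection~\ref{sub:protocol} sets out the hypotheses and explains the two amendments. Subsection~\ref{sub:analysis} proves the main theorem, and Subsection~\ref{sub:memory} treats algorithms with memory.

\subsection{Nudged Arrival Protocol}\label{sub:protocol}

Before round $t$, the system forms the \emph{ideal order} $\sigma_t$, which lists the agents by non-increasing $R_i^{t-1}$. The arrival order is then drawn from a distribution determined by $\sigma_t$. Fix $\delta\in(0,1)$. Inequality~\eqref{eq:BGM} is stated in~\cite{BGM} under the following two hypotheses.

\begin{property}[Pairwise nudge]\label{prop:pair}
If $i$ is ahead of $j$ in the ideal order, then $i$ arrives before $j$ with probability at least $\frac{1+\delta}{2}$.
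\end{property}

\begin{assumption}\label{ass:late}
In each round $t$, the mean $\E[r^t_{(q)}]$ is non-decreasing in $q$.
\end{assumption}

The parameter $\tdif$ is the minimum of $\E[r^t_{(w)}-r^t_{(q)}\mid r^t_{(w)}\ne r^t_{(q)}]$ over all $t\le T$ and $q<w$ for which the conditioning event has positive probability. If there are none, envy is identically zero. As in~\cite{BGM}, we take $\tdif>0$. Since rewards lie in $[0,1]$, we have $\tdif\le1$ and
\begin{equation}\label{eq:late}
\E\big[r^t_{(w)}-r^t_{(q)}\big]\ \ge\ \tdif\,\E\big[(r^t_{(w)}-r^t_{(q)})^2\big]\qquad\text{for all }q<w .
\end{equation}

Each of the next two examples satisfies both hypotheses and violates~\eqref{eq:BGM} for large $T$.

\begin{example}[A pairwise nudge can favor the leader]\label{ex:pairwise}
Let $N=3$, and let the arms $a_1,a_2$ always pay $0$ and $1$. The algorithm pulls $a_1$ in the first session and $a_2$ in the other two. It is memory-free, and $\tdif=1$. Naming the agents by their ideal ranks, draw the orders $123$, $213$, $312$ with probabilities $\frac15,\frac25,\frac25$. Each pair is in its ideal order with probability $\frac35$, so Property~\ref{prop:pair} holds with $\delta=\frac15$. In every round the current leader gains $\frac45$ in expectation, while the average cumulative reward grows by $\frac23$. Therefore $\E[\env^T]\ge \frac{2}{15}T$.
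\end{example}

\begin{example}[Memory can freeze envy]\label{ex:memory}
Let $N=2$ and $\eta_t=\sigma_t$, which satisfies Property~\ref{prop:pair} for every $\delta$. Let $X_1^t\sim\mathrm{Bernoulli}(\frac14)$ and $X_2^t=\frac12$. The algorithm pulls $a_1$ and then $a_2$ in each round, until $a_1$ has paid $1$ in $\ell$ consecutive rounds. From then on it pulls only $a_2$. Assumption~\ref{ass:late} holds, and $\tdif=\frac14$. Each round of the run adds $\frac12$ to the envy, which never changes afterwards. For $T=\ell4^\ell$, such a run occurs with probability at least $1-(1-4^{-\ell})^{4^\ell}>\frac12$. Therefore $\E[\env^T]\ge \ell/4=\Omega(\log T)$.
\end{example}

Restricting to memory-free algorithms excludes Example~\ref{ex:memory}. To exclude Example~\ref{ex:pairwise}, we replace Property~\ref{prop:pair} by a conditional version. Let $I_i^s$ be the indicator that agent $i$ is among the first $s$ arrivals.

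\begin{property}[Prefix nudge]\label{prop:prefix}
If $i$ is ahead of $j$ in the ideal order and $1\le s<N$, then the distribution of the arrival order satisfies
\begin{equation}\label{eq:prefix}
\E\big[I_i^s-I_j^s\big]\ \ge\ \delta\,\E\big|I_i^s-I_j^s\big|.
\end{equation}
Equivalently, given that exactly one of $i,j$ is among the first $s$ arrivals, it is $i$ with probability at least $\frac{1+\delta}2$.
\end{property}

The two properties coincide for $N=2$. Appendix~\ref{app:models} shows that in each of the three ranking models of~\cite{BGM}, Property~\ref{prop:pair} implies Property~\ref{prop:prefix} with the same $\delta$. Note that Example~\ref{ex:pairwise} is memory-free and Example~\ref{ex:memory} satisfies Property~\ref{prop:prefix}, so neither amendment is enough alone.

Property~\ref{prop:prefix} is also implicit in the original argument. The proof of \cite[Proposition~6]{BGM} relies on the claim that, of two consecutively ranked agents, the poorer gains at least $\delta\tdif$ on the richer in expectation, given that their rewards differ. For the algorithm that pays $0$ in the first $s$ sessions and $1$ in the others, this claim is exactly~\eqref{eq:prefix} for consecutive ranks. The triangle inequality then gives~\eqref{eq:prefix} for all pairs.

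\subsection{Envy Analysis}\label{sub:analysis}

\begin{theorem}\label{thm:main}
Suppose that the arrival order satisfies Property~\ref{prop:prefix}. Then for every memory-free algorithm satisfying Assumption~\ref{ass:late} and every horizon $T$,
\[
\E[\env^T]\le\frac{2\ln(3N^2)}{\delta\tdif}.
\]
\end{theorem}

Since $3N^2\le12^{N-1}$ and $2\ln12<5$, the bound is below $5(N-1)/(\delta\tdif)$, and hence below~\eqref{eq:BGM}. The proof uses a potential that is symmetric in the agents, so changes of rank need no attention.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda=\delta\tdif/2\le\frac12$ and
\[
\Phi^t=\frac1{N^2}\sum_{i,j\in[N]}e^{\lambda\env^t_{i,j}}
=\Big(\frac1N\sum_{i}e^{\lambda R_i^t}\Big)\Big(\frac1N\sum_{j}e^{-\lambda R_j^t}\Big).
\]
Then $\Phi^0=1$, and $\Phi^t\ge1$ because $e^x+e^{-x}\ge2$. By Jensen's inequality, $e^{\lambda\E[\env^T]}\le N^2\,\E[\Phi^T]$. It therefore suffices to show that $\E[\Phi^T]\le3$.

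Fix a round $t$, and write $\E_t$ for expectation given the earlier rounds and $\sigma_t$. Name the agents by their ranks in $\sigma_t$, so that $R_1^{t-1}\ge\dots\ge R_N^{t-1}$. For $i<j$ let
\[
d_{ij}=\E_t\big[r_j^t-r_i^t\big],\qquad
v_{ij}=\E_t\big[(r_j^t-r_i^t)^2\big],\qquad
z_{ij}=e^{\lambda\env^{t-1}_{i,j}}\ge1 .
\]

\medskip\noindent\textbf{Step 1: One Pair.}
Let $\mu(q)=\E_t[r^t_{(q)}]$, and let $q_i$ be the session of agent $i$. In the identity
\[
\mu(q_j)-\mu(q_i)=\sum_{s=1}^{N-1}\big(\mu(s+1)-\mu(s)\big)\big(I_i^s-I_j^s\big),
\]
the coefficients $\mu(s+1)-\mu(s)$ are nonnegative. The order is independent of the session rewards, so~\eqref{eq:prefix} and then~\eqref{eq:late} give
\begin{equation}\label{eq:dv}
d_{ij}=\E_t\big[\mu(q_j)-\mu(q_i)\big]\ \ge\ \delta\,\E_t\big|\mu(q_j)-\mu(q_i)\big|\ \ge\ \delta\tdif\, v_{ij}=2\lambda v_{ij}.
\end{equation}
Now use $e^x\le1+x+x^2$ for $|x|\le1$. Omitting the subscripts of $d,v,z$, the expected increase of $e^{\lambda\env_{i,j}}+e^{\lambda\env_{j,i}}$ in round $t$ is at most
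\begin{equation}\label{eq:pair}
z(-\lambda d+\lambda^2v)+z^{-1}(\lambda d+\lambda^2v)
\ \le\ 2\lambda^2v-\lambda(d-\lambda v)(z-1)
\ \le\ 2\lambda^2v-\frac\lambda2\,d\,(z-1).
\end{equation}
The first inequality replaces $z^{-1}$ by $1$, and the second uses~\eqref{eq:dv}.

\medskip\noindent\textbf{Step 2: All Pairs.}
Fix $1\le h<N$. The average of $z_{ij}$ over $i\le h<j$ is
\[
\Big(\frac1h\sum_{i\le h}e^{\lambda R_i^{t-1}}\Big)\Big(\frac1{N-h}\sum_{j>h}e^{-\lambda R_j^{t-1}}\Big)\ \ge\ \Phi^{t-1},
\]
since each factor averages the largest terms of the corresponding factor of $\Phi^{t-1}$. As $d_{ij}=\sum_{h=i}^{j-1}d_{h,h+1}$ and $d_{h,h+1}\ge0$, it follows that
\[
\sum_{i<j}d_{ij}\big(z_{ij}-\Phi^{t-1}\big)=\sum_{h=1}^{N-1}d_{h,h+1}\sum_{i\le h<j}\big(z_{ij}-\Phi^{t-1}\big)\ \ge\ 0 .
\]
Writing $S_t=\sum_{i<j}v_{ij}$ and using~\eqref{eq:dv} again, we obtain
\[
\sum_{i<j}d_{ij}(z_{ij}-1)\ \ge\ (\Phi^{t-1}-1)\sum_{i<j}d_{ij}\ \ge\ 2\lambda S_t\,(\Phi^{t-1}-1).
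\]
Summing~\eqref{eq:pair} over $i<j$ therefore yields
\begin{equation}\label{eq:drift}
\E_t[\Phi^t]\ \le\ (1-\alpha_t)\,\Phi^{t-1}+3\alpha_t,\qquad\text{where }\ \alpha_t=\frac{\lambda^2S_t}{N^2}\in\Big[0,\frac18\Big].
\end{equation}

\medskip\noindent\textbf{Step 3: Induction.}
A sum over all pairs of agents is also a sum over all pairs of sessions, so
\begin{equation}\label{eq:S}
S_t=\sum_{q<w}\E_t\big[(r^t_{(w)}-r^t_{(q)})^2\big].
\end{equation}
For a memory-free algorithm this number is not random. Taking expectations in~\eqref{eq:drift} and starting from $\Phi^0=1$, we get $\E[\Phi^t]\le3$ for every $t\le T$.
\end{proof}

The logarithm in Theorem~\ref{thm:main} cannot be removed, even when the nudge is perfect.

\begin{example}[The dependence on $N$ is tight]\label{ex:tight}
Let $N=2^T$ and $\eta_t=\sigma_t$, and take the arms of Example~\ref{ex:memory}. In round $t$, pull $a_1$ in the first $N/2^t$ sessions and $a_2$ in the rest. Theorem~\ref{thm:main} applies with $\tdif=\frac14$ and any $\delta$. By induction, after round $t$ at least $N/2^t$ agents share the largest cumulative reward, and it equals $\sum_{\tau\le t}\max\{X_1^\tau,\frac12\}$. Indeed, leaders fill the first $N/2^{t-1}$ sessions of round $t$, and each arm is pulled in half of these sessions. So the largest cumulative reward has expectation $5T/8$, while the average one has expectation at most $T/2$. Hence $\E[\env^T]\ge\frac18\log_2N$.
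\end{example}

\subsection{Algorithms with Memory}\label{sub:memory}

Steps~1 and~2 apply to any anonymous algorithm for which arriving later is advantageous after every history.

\begin{corollary}\label{cor:memory}
Suppose that Property~\ref{prop:prefix} holds, and that~\eqref{eq:late} holds almost surely with $\E_t$ in place of $\E$, for some constant $\tdif\in(0,1]$. Then
\[
\E[\env^T]\le\frac{2\ln\big(N^2(1+T/4)\big)}{\delta\tdif}.
\]
If, in addition, the quantities~\eqref{eq:S} satisfy $b_t\le S_t\le\kappa b_t$ for nonrandom $b_t\ge0$ and $\kappa\ge1$, then $\E[\env^T]\le 2\ln(3\kappa N^2)/(\delta\tdif)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:memory}]
The hypothesis makes $\mu$ non-decreasing, and~\eqref{eq:drift} follows as before. As $\Phi^{t-1}\ge1$, it gives $\E_t[\Phi^t]\le\Phi^{t-1}+\frac14$, so $\E[\Phi^T]\le1+T/4$. Under the additional hypothesis it gives $\E_t[\Phi^t]\le(1-c_t)\Phi^{t-1}+3\kappa c_t$ with $c_t=\lambda^2b_t/N^2\in[0,\frac18]$, so $\E[\Phi^T]\le3\kappa$. Jensen's inequality finishes both cases.
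\end{proof}

Example~\ref{ex:memory} meets the hypotheses of the first bound, so its growth in $T$ has the right order.

\section{Extension: Uniform Arrival}\label{sec:uniform}

Now let the orders $\eta_t$ be independent and uniform. For $i\ne j$, the discrepancy $r_i^t-r_j^t$ is symmetric, and its law does not depend on the pair. Write $\Delta^t=r_1^t-r_2^t$ and $V=\sum_{t\le T}\Var(\Delta^t)$. The two proofs in this section use standard arguments: Bernstein's moment bound and the fourth moment method (see~\cite{Berger}).

\subsection{Upper Bound}

The bound stated in \cite[Theorem~1]{BGM} is $\E[\max_{t\le T}\env^t]\le2\sqrt{V\ln N}$. It can fail when $V$ is small. Take $T=1$ and $N=100$, and pay $0$ in the first session and $1$ in the others. The envy is $1$, but $V=0.02$ and the bound is below $0.61$. A corrected bound holds for all algorithms.

\begin{theorem}\label{thm:upper}
Under uniform arrival, every anonymous algorithm satisfies
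\[
\E\Big[\max_{t\le T}\env^t\Big]\le2\sqrt{V\big(\ln N+\tfrac12\big)}+2\ln N+1 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By anonymity, the whole array of session rewards is independent of the orders. Condition on this array. For $i\ne j$, the increments of $\env^t_{i,j}$ are now independent, symmetric and bounded by $1$. Their total variance $W$ is the same for all pairs, and its mean over the array is $V$. For such an increment $Y$ and $0<\lambda<1$,
\[
\E[e^{\lambda Y}]=\E[\cosh\lambda Y]\le1+(\cosh\lambda-1)\,\E[Y^2]\le e^{\psi\,\E[Y^2]},\qquad \psi=\frac{\lambda^2}{2(1-\lambda)} .
\]
Doob's inequality says that $\Pr(\max_{t\le T}M_t\ge y)\le\E[M_T]/y$ for a nonnegative submartingale $M$ and $y>0$. Applying it to each $e^{\lambda\env^t_{i,j}}$ gives $\Pr(\max_t\env^t\ge x)\le\min\{1,N^2e^{\psi W-\lambda x}\}$. Put $L=2\ln N+1$ and $u=\lambda/(1-\lambda)$. Integrating over $x>0$ bounds the conditional mean of $\max_t\env^t$ by
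\[
\frac{L+\psi W}{\lambda}=L+\frac Lu+\frac{uW}2 .
\]
The infimum over $u>0$ is $L+\sqrt{2LW}$, and its mean over the array is at most $L+\sqrt{2LV}$.
\end{proof}

\subsection{Lower Bound}

The bound stated in \cite[Theorem~2]{BGM} is $\E[\max_{t\le T}\env^t]\ge c\sqrt V$ whenever $V\ge\sqrt T$, with a universal $c>0$. Here memory is again an obstacle. Let $N=2$. Arm $a_2$ always pays $1$. In round $1$, arm $a_1$ pays $0$ with probability $p=T^{-1/2}$ and $1$ otherwise, and in later rounds it pays $0$. The algorithm pulls $a_1$ and then $a_2$ in round $1$. It repeats this in every round if the first reward was $0$, and otherwise pulls only $a_2$. Then $V=pT=\sqrt T$. With probability $p$ the process $\env^t_{1,2}$ is a simple random walk, and otherwise it vanishes. The expected maximal displacement of that walk is at most $2\sqrt T$, so $\E[\max_t\env^t]\le2$, although $\sqrt V=T^{1/4}$.

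For memory-free algorithms the bound holds, under a weaker condition on $V$.

\begin{theorem}\label{thm:lower}
Under uniform arrival, every memory-free algorithm with $V\ge1$ satisfies $\E[\env^T]\ge\frac12\sqrt V$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The variable $Z=\env^T_{1,2}$ is a sum of independent centered variables in $[-1,1]$. Hence $\E[Z^2]=V$ and $\E[Z^4]\le V+3V^2\le4V^2$. H\"older's inequality gives $\E[Z^2]^3\le\E[|Z|]^2\,\E[Z^4]$, so $\E[\env^T]\ge\E[|Z|]\ge\frac12\sqrt V$.
\end{proof}

\section{Discussion and Future Work}

Under nudged arrival, the rate at which the envy between two given agents moves depends on their ranks, and hence on the past. The total of these rates over all pairs does not depend on who arrives when. This is why averaging over pairs reduces the theorem to the scalar recursion~\eqref{eq:drift}.

Two questions remain. The algorithm in Example~\ref{ex:tight} changes from round to round, and we do not know whether the factor $\ln N$ is needed when the algorithm and the arms are stationary. It would also be useful to identify natural learning algorithms that meet the hypotheses of Corollary~\ref{cor:memory} with a bounded $\kappa$.

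\appendix
\section{Models Captured by the Prefix Nudge Property}\label{app:models}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It checks that the theorem applies to the three ranking models of~\cite{BGM}.

\begin{proposition}\label{prop:models}
In the Mallows, Plackett--Luce and Thurstone--Mosteller models, Property~\ref{prop:pair} implies Property~\ref{prop:prefix} with the same $\delta$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
Fix $s$, and let $i$ be ahead of $j$ in the ideal order.

\medskip\noindent\textbf{Mallows.}
An order with $k$ inversions relative to the ideal order has probability proportional to $e^{-\beta k}$, where $\beta\ge0$. We use the standard swap argument, as in \cite[Proposition~1]{KST}. Exchanging an inverted pair lowers $k$ by at least one, and by exactly one if the two agents have consecutive ideal ranks. Property~\ref{prop:pair} for a consecutive pair therefore gives $e^\beta\ge\frac{1+\delta}{1-\delta}$. Exchanging $i$ and $j$ maps the orders with $I_j^s>I_i^s$ bijectively onto those with $I_i^s>I_j^s$, and multiplies each probability by at least $e^\beta$. This proves~\eqref{eq:prefix}.

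\medskip\noindent\textbf{Plackett--Luce and Thurstone--Mosteller.}
In both models the agents arrive in increasing order of independent clocks $\tau_1,\dots,\tau_N$. In the first, $\tau_k$ is exponential with rate $\theta_k$, the score of agent $k$. In the second, it is normal with mean $m_k$ and a common variance $\rho^2$. Property~\ref{prop:pair} forces $\theta_i>\theta_j$ and $m_i<m_j$, respectively.

Let $D=\tau_j-\tau_i$, with density $f$. For $x>0$, the ratio $f(x)/f(-x)$ equals $e^{(\theta_i-\theta_j)x}$ in the first model and $e^{(m_j-m_i)x/\rho^2}$ in the second. Thus $\Pr(D>0\mid|D|=x)$ increases with $x$, and for every real $c$,
\begin{equation}\label{eq:clock}
\Pr\big(D>0\bigm| |D|>c\big)\ \ge\ \Pr(D>0)\ \ge\ \frac{1+\delta}2 .
\end{equation}

Let $A=\min\{\tau_i,\tau_j\}$ in the first model and $A=(\tau_i+\tau_j)/2$ in the second. In both cases $A$ is independent of $D$. Condition on $A$ and on the other $N-2$ clocks. Let $y$ and $y'$ be the $(s-1)$-th and $s$-th smallest of those clocks, with $y=-\infty$ if $s=1$ and $y'=\infty$ if $s=N-1$. Exactly one of $i,j$ is among the first $s$ arrivals if and only if
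\[
\min\{\tau_i,\tau_j\}<y'\qquad\text{and}\qquad\max\{\tau_i,\tau_j\}>y .
\]
With $A$ fixed, this event is either empty or of the form $\{|D|>c\}$. On it, the early agent is $i$ exactly when $D>0$. Applying~\eqref{eq:clock} and averaging over the conditioning proves~\eqref{eq:prefix}.
\end{proof}

\end{document}
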